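\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\cind}{\perp\hspace*{-1.35ex}\perp}
\newcommand{\G}{\mathcal G}

\title{A Short Proof of the Markov Property of\\
Mixed Cumulative Distribution Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Acyclic directed mixed graphs (ADMGs) describe the conditional
  independencies that remain when some variables of a Bayesian network
  are hidden. Silva, Blundell and Teh showed that a model for an ADMG
  can be assembled one district at a time: if every district factor is
  Markov, then their product is normalized and Markov. Their argument
  rests on the equivalence of the ordered local and global Markov
  properties. We give a direct proof, about a page long, that uses no
  theorem about graphical models. The same idea handles their
  cumulative distribution construction without a reduction to barren
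  districts. We also show that some of the original hypotheses must be
  stated more carefully.
\end{abstract}

\section{Contribution}

A Bayesian network is built by choosing one conditional distribution
per vertex and multiplying. In an {\it acyclic directed mixed graph}
(ADMG), the role of a vertex is played by a {\it district}, a maximal
set connected by bi-directed edges. The main theorem of Silva, Blundell
and Teh \cite[Propositions 1 and 2]{sbt} says that multiplication still
works. If each district is given a conditional distribution that is
Markov for its own subgraph, then the product is a distribution that is
Markov for the whole graph. This is not obvious, because two districts
can each contain a parent of the other. Their {\it mixed cumulative
distribution networks} (MCDNs) are built on this theorem.

The proof in \cite{sbt} removes one vertex at a time, refactorizes the
districts that break apart, and invokes Richardson's theorem that the
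ordered local Markov property implies the global one
\cite{richardson:03}. That theorem carries most of the weight, as it
does in the later parameterization of \cite{evans:14}. The other
standard route follows the classical proof for directed graphs
\cite{lauritzen:90}. One factorizes every ancestral margin over its own
districts, passes to an undirected {\it augmented} graph, and proves
that m-separation implies separation in that graph; see
\cite{richardson:03,nested:23} for these equivalences.

This paper gives a proof that needs no local-to-global theorem, no
augmented graph and no induction over graphs. Given a separation
statement, we cut the ancestors of its vertices into two halves. We then
apply the chain rule inside each district, in an order that lists these
ancestors first. Each factor of their margin involves only one half and
the conditioning set, and the independence follows. The two graphical
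facts required are proved from the definition of m-separation, in one
paragraph each.

The ingredients have a history. Our cut is a rewording of one
implication in a theorem of Eichler \cite[Theorem 3.1]{eichler:11},
which is derived there from two results of Koster \cite{koster:99} and a
classification of collider paths. We obtain it instead by deleting the
edges out of the conditioning set. For directed graphs this is
Darwiche's separation test \cite[Chapter 4]{darwiche:09}, and Fritz and
Klingler \cite{fritz:23} use a string diagram form of the test to prove
that d-separation is sound. Rerouting a path at a collider is a standard
device \cite{lauritzen:90,richardson:03}. The chain rule for districts
goes back to Tian and Pearl \cite{tian:02}, and its conditioning sets
are the Markov blankets of \cite{richardson:03}. Richardson
\cite{richardson:09} points out that the chain rule in a single order
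cannot display all the independencies of an ADMG; here the order is
chosen after the independence. What we contribute is the resulting short
proof.

Section \ref{sec:graphs} fixes terminology and states the cut. Section
\ref{sec:models} states the theorem and its counterpart for MCDNs, and
Section \ref{sec:conclusion} concludes. Appendix A contains the complete
proofs. Appendix B shows that where our hypotheses depart from the
wording of \cite{sbt}, the results would otherwise be false.

\section{Mixed Graphs and Separation}
\label{sec:graphs}

An ADMG $\G$ has a finite vertex set $V$, directed edges $u \rightarrow
v$ with {\it tail} $u$, bi-directed edges $u \leftrightarrow v$, and no
directed cycle. For $T \subseteq V$, let $pa(T)$ be the set of parents
of members of $T$, which may meet $T$. Let $an(T)$ be the set of
vertices with a directed path to $T$, including $T$ itself. An order
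$\prec$ on $V$ is {\it topological} if parents precede their children.
Every set $an(T)$ is an initial segment of some topological order: take
any such order and move $an(T)$ to the front.

A {\it path} is a sequence of consecutive edges, of any type and
orientation, that repeats no vertex. An interior vertex is a {\it
non-collider} if it is the tail of an edge of the path, and a {\it
collider} otherwise. A path is {\it blocked} by $Z$ if it has a
non-collider in $Z$ or a collider outside $an(Z)$. For disjoint $I, J, Z
\subseteq V$, the set $Z$ {\it m-separates} $I$ from $J$ if it blocks
every path between them.

Each vertex $v$ carries a discrete or continuous variable $X_v$. A {\it
probability function} is a density with respect to a product of
$\sigma$-finite measures, so integrals include sums. We do not assume
positivity, and identities hold almost everywhere unless we say
otherwise. A probability function is {\it Markov} with respect to $\G$
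if $X_I \cind X_J \mid X_Z$ whenever $Z$ m-separates $I$ from $J$.

We will use such a separation only through the following consequence.

\medskip
\noindent {\bf Proposition 1.} {\it If $Z$ m-separates $I$ from $J$,
then $A = an(I \cup J \cup Z)$ can be partitioned into $L \supseteq I$
and $R \supseteq J$ so that no bi-directed edge joins $L$ to $R$, and}
\begin{equation}
\label{eq:cut}
pa(L) \subseteq L \cup Z, \qquad pa(R) \subseteq R \cup Z.
\end{equation}

To prove that a probability function $P$ is Markov, it is therefore
enough to write its margin on $A$ in the form
\begin{equation}
\label{eq:goal}
P(x_A) = g(x_{L \cup Z})\, h(x_{R \cup Z}).
\end{equation}
Indeed, $L \setminus Z$, $R \setminus Z$ and $Z$ partition $A$, so
(\ref{eq:goal}) says that $X_{L \setminus Z} \cind X_{R \setminus Z}
\mid X_Z$. This implies $X_I \cind X_J \mid X_Z$.

\section{District Products and Cumulative Distribution Models}
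\label{sec:models}

Section \ref{sec:districts} treats arbitrary district factors. Section
\ref{sec:cdf} treats factors that are specified by cumulative
distribution functions (CDFs).

\subsection{District factorization}
\label{sec:districts}

Let $D_1, \dots, D_K$ be the districts of $\G$, and let $W_i = pa(D_i)
\setminus D_i$. The graph $\G_i$ has vertex set $D_i \cup W_i$ and those
edges of $\G$ that have an arrowhead in $D_i$.\footnote{This is the
usual conditional graph of a district \cite{nested:23}. The wording in
\cite{sbt} also retains edges from $D_i$ into $W_i$. For every graph in
which such an edge exists, that wording makes the theorem false
(Appendix B). For all other graphs the two definitions agree.}

A conditional probability function $P_i(x_{D_i} \mid x_{W_i})$ assigns
no distribution to $X_{W_i}$, so we ask only for the independencies that
it can express. Call it {\it Markov} with respect to $\G_i$ if, whenever
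$Z$ m-separates $I$ from $J$ in $\G_i$ and $W_i \subseteq J \cup Z$, the
conditional probability function $P_i(x_I \mid x_{J \cup Z})$ has a
version that does not involve $x_J$. This holds, in particular, if $P_i$
comes from a joint Markov probability function with a positive margin on
$W_i$.

Given a topological order, let $C_v$ be the district of $v$ in the
subgraph induced by $\{u : u \preceq v\}$, and put
\[
B_v = (C_v \cup pa(C_v)) \setminus \{v\}.
\]
Every member of $B_v$ precedes $v$.

\medskip
\noindent {\bf Proposition 2.} {\it Let $P_i$ be Markov with respect to
$\G_i$. For every topological order of $\G$, there are conditional
probability functions $q_v$ such that}
\begin{equation}
\label{eq:chain}
P_i(x_{D_i} \mid x_{W_i}) = \prod_{v \in D_i} q_v(x_v \mid x_{B_v}).
\end{equation}

In an order that lists $A$ first, the factors with $v \in L$ make up the
function $g$ of (\ref{eq:goal}), and those with $v \in R$ make up $h$.
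The remaining factors integrate to one. This gives Propositions 1 and 2
of \cite{sbt} together.

\medskip
\noindent {\bf Theorem 1.} {\it Let $\G$ be any ADMG, and let each $P_i$
be Markov with respect to $\G_i$. Then
\begin{equation}
\label{eq:product}
P(x_V) = \prod_{i = 1}^K P_i(x_{D_i} \mid x_{W_i})
\end{equation}
is a probability function, and it is Markov with respect to $\G$.}

\subsection{Cumulative distribution models}
\label{sec:cdf}

Now let the variables be real-valued. Let $\mathcal C$ be a finite
family of bi-directed cliques that covers $V$, with singletons and
repetitions allowed. For each $S \in \mathcal C$, let $F_S(x_S \mid y)$
be a CDF in $x_S$, indexed by a second configuration $y = y_V$. We
require that
\begin{itemize}
\item[(M)] for every $T \subseteq S$, the margin $F_S^T$ of $F_S$ on $T$
  depends on $y$ only through $y_{pa(T)}$.
\end{itemize}
Here $F_S^\emptyset = 1$. For fixed $y$, the product $F = \prod_S F_S$
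is a cumulative distribution network \cite{huang:11}. As is well known,
it is the CDF of the coordinatewise maximum of independent vectors drawn
from the $F_S$. Its margin on $T \subseteq V$ is
\[
F^T(x_T \mid y) = \prod_{S \in \mathcal C} F_S^{S \cap T}(x_{S \cap T} \mid y).
\]
By (M), $F^T$ depends on $y$ only through $y_{pa(T)}$. If $L$ and $R$
are disjoint and no bi-directed edge joins them, then no clique meets
both, so $F^{L \cup R} = F^L F^R$.

Suppose that each $F^T$ has a jointly measurable probability function
$f^T(x_T \mid y_{pa(T)})$. It is computed by differencing or
differentiating with $y$ fixed, one district at a time, so that $f^T =
\prod_i f^{T \cap D_i}$. For $L, R$ as above and $v \in T$,
\begin{equation}
\label{eq:identities}
f^{L \cup R} = f^L f^R, \qquad \int f^T \, dx_v = f^{T \setminus \{v\}},
\end{equation}
for every $y$ and almost every $x$. The MCDN is
\begin{equation}
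\label{eq:mcdn}
P(x_V) = f^V(x_V \mid x_{pa(V)}).
\end{equation}
This is the model of \cite[Section 3.3]{sbt}, whose artificial variable
$X_v^\star$ is our $y_v$.

A district is {\it barren} if it contains no parent of its own members.
If a district is not barren, (\ref{eq:mcdn}) can evaluate a density on a
null set, so the choice of version matters. Call the model {\it regular}
if (\ref{eq:identities}) holds for all $x$ and $y$.

\medskip
\noindent {\bf Theorem 2.} {\it Assume (M). If the model is regular, or
if all districts are barren, then (\ref{eq:mcdn}) is a probability
function that is Markov with respect to $\G$.}
\medskip

Every discrete model is regular. The continuous models used in
\cite{sbt}, with Frank copulas and Gaussian margins, have the form $F =
\prod_S \Psi_S(a_S)$. Each $\Psi_S$ is a copula that is smooth on the
closed unit cube, and each $a_v$ is a smooth CDF in $x_v$ indexed by
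$y_{pa(v)}$. Margins are taken by setting some of the $a_v$ to one, so
(M) holds. Regularity follows from the fundamental theorem of calculus.

Theorem 2 also contains Proposition 3 of \cite{sbt}, with (M) as its
hypothesis: the factor of a barren district $D_i$ is Markov with respect
to $\G_i$. To see this, apply the theorem to $\G_i$, giving each vertex
of $W_i$ any positive probability function.

\section{Conclusion}
\label{sec:conclusion}

A product of Markov district factors is a Bayesian network in every
topological order, with parent sets that depend on the order. Any one
order proves that the product is normalized. An order adapted to a given
m-separation proves the corresponding independence. For MCDNs even the
chain rule can be skipped, because the cliques already fall on one side
of the cut or the other.

\subsubsection*{APPENDIX A -- PROOFS}

\noindent {\it Proof of Proposition 1 (the cut)}: Let $\mathcal H$ be
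the subgraph induced by $A$, with every edge whose tail is in $Z$
deleted. Suppose that $\mathcal H$ contains a path from $I$ to $J$, and
let $\pi$ be one with the fewest colliders. It has no non-collider in
$Z$, yet it is blocked in $\G$. So it has a collider $c \notin an(Z)$,
where ancestors are taken in $\G$. Since $c \in A$, there is a directed
path $\delta$, possibly of length zero, from $c$ to $I \cup J$. By
symmetry we may assume that it ends in $J$. It avoids $Z$, so it lies in
$\mathcal H$. Follow $\pi$ from $I$ until it first meets $\delta$, and
then follow $\delta$. This is a path in $\mathcal H$ from $I$ to $J$,
and its colliders are colliders of $\pi$ that come strictly before $c$.
This contradicts the choice of $\pi$. Hence the set $L$ of vertices
connected to $I$ in $\mathcal H$ misses $J$. Put $R = A \setminus L$.
Every edge of $\G$ between $L$ and $R$ was deleted, so it is directed
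and has its tail in $Z$. As $pa(A) \subseteq A$, (\ref{eq:cut}) follows.
$\Box$

\bigskip
\noindent {\it Proof of Proposition 2 (the chain rule)}: For $v \in
D_i$, let $U_v = W_i \cup \{u \in D_i : u \prec v\}$, which contains
$B_v$. By the chain rule, $P_i = \prod_{v \in D_i} P_i(x_v \mid
x_{U_v})$. So it suffices to show that $B_v$ blocks every path in $\G_i$
from $v$ to $U_v \setminus B_v$. Such a path ends outside $C_v$.
Consider its first edge from a vertex $c \in C_v$ to a vertex $u \notin
C_v$.
\begin{itemize}
\item If this edge has a tail other than $v$, then that tail is in
  $B_v$. Neither endpoint of the path is in $B_v$, so the tail is a
  non-collider, and the path is blocked.
\item Otherwise the edge is $v \rightarrow u$ or $c \leftrightarrow u$.
  In both cases $u$ lies in $N = \{t \in D_i : t \succ v\}$; in the
  second case this is because $u \notin C_v$. In $\G_i$, children of
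  members of $N$ are in $N$, and $N$ is disjoint from $U_v$. Continue
  along the path from $u$ for as long as its edges are directed
  forwards. We stay in $N$, so we stop before the end of the path, at a
  collider. This collider is not an ancestor of $B_v$ in $\G_i$, and the
  path is blocked. $\Box$
\end{itemize}

\medskip
\noindent {\it Proof of Theorem 1}: In any topological order,
Proposition 2 gives
\[
P(x_V) = \prod_{v \in V} q_v(x_v \mid x_{B_v}).
\]
Integrate the variables from last to first. When $x_v$ is reached it
occurs only in $q_v$, which integrates to one. So $P$ is a probability
function, and its margin on any initial segment $T$ is $\prod_{v \in T}
q_v$.

Let $Z$ m-separate $I$ from $J$. Take $A = L \cup R$ from Proposition 1,
and use an order that lists $A$ first. Then
\[
P(x_A) = \prod_{v \in L} q_v(x_v \mid x_{B_v})
         \prod_{v \in R} q_v(x_v \mid x_{B_v}).
\]
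For $v \in L$, the set $C_v$ lies in $A$, contains $v$, and is connected
by bi-directed edges. Hence $C_v \subseteq L$, and $B_v \subseteq L \cup
Z$ by (\ref{eq:cut}). Likewise $B_v \subseteq R \cup Z$ for $v \in R$.
This is (\ref{eq:goal}). $\Box$

\bigskip
\noindent {\it Proof of Theorem 2}: Suppose first that the model is
regular. Let $T$ be an initial segment of a topological order, with last
vertex $v$. Then $pa(T) \subseteq T \setminus \{v\}$, so $x_v$ occurs in
$f^T(x_T \mid x_{pa(T)})$ only to the left of the bar. By
(\ref{eq:identities}), integrating over $x_v$ gives the same expression
for $T \setminus \{v\}$. Going down from $T = V$ to $T = \emptyset$, we
find that $P$ integrates to one and has margin $f^T(x_T \mid x_{pa(T)})$
on each initial segment $T$. Given an m-separation, take $A = L \cup R$
from Proposition 1 and list it first. Then
\[
P(x_A) = f^L(x_L \mid x_{pa(L)})\, f^R(x_R \mid x_{pa(R)}),
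\]
which is (\ref{eq:goal}) by (\ref{eq:cut}).

If instead all districts are barren, apply (\ref{eq:identities}) one
district at a time. For $D_i$, the identities hold for every $y_{W_i}$
and almost every $x_{D_i}$, and they involve no other coordinates. Since
$D_i$ and $W_i$ are disjoint, Fubini's theorem shows that they hold
almost everywhere after we set $y = x$. The same argument therefore
applies. $\Box$

\subsubsection*{APPENDIX B -- RELATION TO THE ORIGINAL STATEMENTS}

Our hypotheses differ from the wording of \cite{sbt} in three places.
The examples below show why. They play no part in the proofs.

\paragraph{Edges into external parents.}
Let $\G_i^+$ be $\G_i$ together with all edges of $\G$ from $D_i$ into
$W_i$, which is the subgraph as worded in \cite{sbt}. Suppose there is
such an edge $a \rightarrow w$. Let $D_j$ be the district of $w$, so
that $a \in W_j$. Take binary variables. Let $P_i$ set $X_a = x_w$, let
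$P_j$ set $X_w = x_a$, and let the factors draw all other variables as
independent fair coins. Each factor is then a conditional of the law in
which $X_a = X_w$ is a fair coin and the other variables are independent
fair coins. The only dependence in this law is between $a$ and $w$,
which are adjacent in both $\G_i^+$ and $\G_j^+$. So $P_i$ and $P_j$ are
Markov for these graphs, and the other factors, being constant, are
Markov for theirs. Yet the product is $2^{2 - |V|}\,{\bf 1}[x_a = x_w]$,
which has total mass 2.

Assuming that the product is normalized does not help. Take the graph
with edges $r \rightarrow w$, $a \rightarrow w \rightarrow b$ and $a
\leftrightarrow b$, and the binary factors
\[
P_1(x_r) = \tfrac12, \qquad
P_2(x_w \mid x_a, x_r) = {\bf 1}[x_w = x_r], \qquad
P_3(x_a, x_b \mid x_w) = \tfrac12\,{\bf 1}[x_a = x_w].
\]
The graphs $\G_i^+$ place no constraint on these factors, and their
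product has mass one. It makes $X_a$ and $X_r$ the same fair coin,
although the empty set m-separates $a$ from $r$.

\paragraph{Margins on sets.}
Proposition 3 of \cite{sbt} imposes its independence condition on one
variable of a clique at a time, whereas (M) concerns all subsets. Let $S
= \{a, b, c\}$ be a bi-directed triangle, and add the edge $w
\rightarrow c$, with $X_w$ a fair coin. Let $F_S$ be the CDF of $(\xi,
\xi \oplus y_w, 0)$, where $\xi$ is a fair coin and $\oplus$ is addition
modulo 2. Let all other factors of this district be CDFs of point masses
at zero. Neither the law of $X_a$ nor the law of $X_b$ depends on $y_w$.
However, $X_a \oplus X_b = X_w$, although the empty set m-separates
$\{a, b\}$ from $w$.

\paragraph{Regularity.}
Take the graph with edges $1 \rightarrow 2$ and $1 \leftrightarrow 2$,
and the single clique $\{1, 2\}$. With $\phi$ the standard normal
density, let
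\[
f^V(x_1, x_2 \mid y_1) = \phi(x_1)\, t\, \phi(t x_2),
\qquad t = (x_1 - y_1)^2.
\]
For each $y_1$ this is a smooth density under which $X_1$ is standard
normal, so (M) holds. Setting $y_1 = x_1$ gives the zero function. Thus
the regularity assumption in Theorem 2 cannot be dropped for continuous
districts that are not barren.

\end{document}
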